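\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Tail comparison for eigenvalues under convex majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a matrix form of Kemperman's tail comparison. Let $X$ and $Y$ be integrable random Hermitian $d\times d$ matrices, with $Y$ log-concave, such that $\E\varphi(X)\leq\E\varphi(Y)$ for every convex $\varphi$ that is non-decreasing in the positive semidefinite order. Then for all $k\leq d$ and $t\in\R$,
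$\PP\{\lambda_k(X)\geq t\}\leq e\,\PP\{\lambda_{\lceil ck\rceil}(Y)\geq t\}$,
where $\lambda_k$ is the $k$th largest eigenvalue and $c>0$ is universal. The factor $e$ is best possible, and one cannot take $c=1$. Moreover, the expected number of eigenvalues of $X$ in $[t,\infty)$ is at most $20$ times that of $Y$. In this second inequality the factor $e$ suffices for diagonal matrices, but not in general. Both inequalities extend to $(-1/r)$-concave $Y$, $r>1$, with constants depending only on $r$.
\end{abstract}

\section{Introduction}

\noindent\underline{Tail comparison on the line}

\smallskip

Suppose that $X$ and $Y$ are non-negative random variables and that $\E\varphi(X)\leq\E\varphi(Y)$ whenever $\varphi$ is convex and non-decreasing. An inequality of Kemperman \cite[p.~797]{SW} states that
\begin{equation}
\PP\{X\geq t\}\leq C(r)\,\PP\{Y\geq t\},\qquad
C(r)=\left\{
\begin{array}{ccl}
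(1-1/r)^{-r}&:&1<r<\infty\\
e&:&r=\infty
\end{array}\right.
\label{kemperman}
\end{equation}
provided that $t\mapsto\PP\{Y\geq t\}^{-1/r}$ is convex or, when $r=\infty$, that the tail of $Y$ is log-concave. Pinelis \cite{Pin98,Pin99} treats other classes of test functions. Fresen \cite{Fr} gives the optimal bound when nothing is assumed about the shape of the tail. In that generality the two tails must be evaluated at different thresholds.

\bigskip

\noindent\underline{The question: eigenvalues}

\smallskip

The hypothesis makes sense for Hermitian matrices, which also carry an order. For integrable random Hermitian $d\times d$ matrices, write $X\prec Y$ if $\E\varphi(X)\leq\E\varphi(Y)$ for all real valued convex $\varphi$ that are non-decreasing in the positive semidefinite order. This holds, for instance, when $X$ is a conditional expectation of $Y$. The role of the event $\{X\geq t\}$ is now played by the number $N_t(X)$ of eigenvalues in $[t,\infty)$. We ask whether (\ref{kemperman}) survives, with the same threshold on both sides and with constants independent of $d$. The obvious reductions to the line do not work:

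\noindent$\bullet$ A randomly chosen eigenvalue of $X$ is majorized by a randomly chosen eigenvalue of $Y$. But the latter can have a very irregular tail even when $Y$ is Gaussian and diagonal, so (\ref{kemperman}) does not apply.

\noindent$\bullet$ For $k\geq2$ the set of matrices with $\lambda_k<t$ is not convex.

\noindent$\bullet$ It is not enough that every linear functional of $Y$ be log-concave. Under that assumption one can have $N_t(X)=d$ and $N_t(Y)\leq1$ almost surely; see Proposition \ref{sharpness}.

\bigskip

\noindent\underline{The answer}

\smallskip

Assume that $X\prec Y$ and that the joint distribution of the entries of $Y$ is $(-1/r)$-concave in the sense of Borell, where $1<r\leq\infty$ and $r=\infty$ means log-concave. No independence or invariance is assumed. Theorem \ref{main} states that for all $k\leq d$ and $t\in\R$,
\begin{eqnarray}
\PP\{\lambda_k(X)\geq t\}&\leq&C(r)\,\PP\{\lambda_{\lceil c(r)k\rceil}(Y)\geq t\}\label{tails}\\
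\E N_t(X)&\leq&K(r)\,\E N_t(Y)\label{counts}
\end{eqnarray}
Here $C(r)$ is exactly Kemperman's constant, $c(r)>0$ depends only on $r$, and
\begin{equation}
K(\infty)=\kappa:=9+6\sqrt3<20,\qquad K(r)=\kappa\,C(r)\quad(r<\infty).\label{K}
\end{equation}
The factor $C(r)$ in (\ref{tails}) cannot be lowered, whatever the value of $c(r)$, and some loss in the index is unavoidable. Our $c(r)$ is very small and we do not try to optimize it. For diagonal matrices (\ref{counts}) holds with the factor $C(r)$, by summing the scalar inequality. It is natural to expect the same in general, but a quaternionic example shows that for log-concave $Y$ the best factor exceeds $2.8>e$. We do not determine it.

The case $X=0$ of (\ref{tails}) is a matrix form of Gr\"unbaum's inequality \cite{Gr}: with probability at least $1/e$, a centered log-concave Hermitian $d\times d$ matrix has at least $c(\infty)d$ non-negative eigenvalues.

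\bigskip

\noindent\underline{Related work and the method}

\smallskip

Gittens and Tropp \cite{GT} bound the interior eigenvalues of sums of independent matrices, using compressions and the Laplace transform. Their bounds involve moment generating functions rather than the tails of a majorant. We know of no earlier inequality of the form (\ref{counts}), or of the form (\ref{tails}) for large $k$.

Hua, Song and Tudose \cite[Proposition 3.3]{HST} construct martingale couplings whose conditional distributions inherit log-concavity; see their Remark 3.4 for related constructions. Proposition \ref{decomposition} adapts their variational argument to monotone test functions and to finite $r$. It reduces our problem to the case of constant $X$. For $k=1$ the scalar Gr\"unbaum inequality then finishes the proof, so the substance of (\ref{tails}) lies in large $k$.

For constant $X$ we use the fact that congruence preserves the signs of eigenvalues. We normalize by operator scaling, in the spirit of Gurvits \cite{Gu}, and control fourth moments by Letwin's recent inequality for quadratic forms \cite{Le}. This gives (\ref{counts}). The exact constant in (\ref{tails}) needs a further idea, which is the main step of the paper (Proposition \ref{grunbaum}). We choose a large compression of the matrix that is nearly as close as possible to a scalar. Its trace defines a half-space. We show that the probability lost inside this half-space is recovered just outside it.

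\section{Notation and basic facts}

$\HH_d$ is the real vector space of complex Hermitian $d\times d$ matrices, and $\preceq$ is the positive semidefinite order. For $M\in\HH_d$ the eigenvalues are $\lambda_1(M)\geq\dots\geq\lambda_d(M)$, and $N_t(M)=\#\{j:\lambda_j(M)\geq t\}$. We write $\tau$ for the trace divided by the size of the matrix, and $\Vert M\Vert_p=(\tau|M|^p)^{1/p}$. The function $N_t$ is upper semicontinuous. It equals the largest dimension of a subspace on which $v^*Mv\geq t|v|^2$. In particular, if $T$ is a $d\times m$ matrix of rank $m$ then
\begin{equation}
N_0(T^*MT)\leq N_0(M),\label{inertia}
\end{equation}
with equality when $m=d$.

For $1<r\leq\infty$ let $\CC_r$ be the class of $(-1/r)$-concave distributions. It consists of the point masses and the distributions that have, on some affine subspace of dimension $n\geq1$, a density
\[
V^{-(n+r)}\quad(r<\infty),\qquad\qquad e^{-V}\quad(r=\infty).
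\]
Here $V$ is convex, may take the value $+\infty$, and is positive if $r<\infty$. We also write $Y\in\CC_r$ when the distribution of $Y$ belongs to $\CC_r$. The class is closed under affine maps \cite{Bo}. The sublevel sets of $V$ are convex with finite volume, so $V$ grows at least linearly at infinity. Hence $Y$ is integrable, and for $r<\infty$ so is $V(Y)$.

A random vector $W$ is called \emph{$\delta$-balanced} if $\PP\{\ell(W)\geq0\}\geq\delta$ for every real linear functional $\ell$. We use three known results.

\smallskip

\noindent$\bullet$ Gr\"unbaum's inequality, in the form given in \cite[Theorem 1.4]{FLLMT}: if $Y\in\CC_r$ then $Y-\E Y$ is $1/C(r)$-balanced.

\noindent$\bullet$ A log-concave density on $\R^2$ with mean zero and identity covariance is at most $Ce^{-|x|/C}$, where $C$ is universal; see for example \cite{KS}.

\noindent$\bullet$ Letwin's inequality \cite[Theorem 1.2]{Le}: if $x$ is a log-concave random vector with mean zero and identity covariance, and $(m_{ij})$ is real and symmetric, then
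\begin{equation}
\operatorname{Var}\Big(\sum_{i,j}m_{ij}x_ix_j\Big)\leq8\sum_{i,j}m_{ij}^2.\label{letwin}
\end{equation}

\section{Results}

\begin{proposition}\label{decomposition}
Let $Y\in\CC_r$ have a density on $\HH_d$. Let $X\prec Y$ take the values $x_1,\dots,x_m$ with positive probabilities $p_1,\dots,p_m$, and let $\varepsilon>0$. Then the distribution of $Y$ can be written as $\sum_ip_i\mu_i$, where each $\mu_i\in\CC_r$ has a density on $\HH_d$ and has mean $\succeq x_i-\varepsilon I$.
\end{proposition}

\begin{proof}
Let $z\in\R^m$ and $V(y)<\infty$. If $r=\infty$, set $\Psi(z,y)=\log\sum_ie^{z_i}$. If $r<\infty$, set $q=d^2+r$ and
\[
\Psi(z,y)=\min_{u>\max_iz_i}\Big\{u+\frac{V(y)^q}{q-1}\sum_i(u-z_i)^{1-q}\Big\}.
\]
The minimizer $\psi$ is determined by $\sum_i(\psi-z_i)^{-q}=V(y)^{-q}$. It follows that $\partial\Psi/\partial z_i=V(y)^q(\psi-z_i)^{-q}$, and that $\Psi(0,y)$ is a constant multiple of $V(y)$. In both cases $\Psi\geq\max_iz_i$, the variable $\Psi(0,Y)$ is integrable, and $\Psi$ is smooth in $z$ with positive partial derivatives that sum to $1$.

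For affine functions $\ell_i(y)=\alpha_i+\tr(P_iy)$, with $\alpha_i\in\R$ and $P_i\succeq0$, put $\ell=(\ell_1,\dots,\ell_m)$ and
\[
J=\E\Psi(\ell(Y),Y)-\sum_ip_i\ell_i(x_i-\varepsilon I).
\]
By dominated convergence $J$ is continuously differentiable in the parameters. The function $\varphi=\max_j\ell_j$ is convex and non-decreasing, so $\E\Psi(\ell(Y),Y)\geq\E\varphi(Y)\geq\E\varphi(X)$ and
\[
J\geq\sum_ip_i\big(\varphi(x_i)-\ell_i(x_i)\big)+\varepsilon\sum_ip_i\tr P_i.
\]
All terms on the right are non-negative. On a sublevel set of $J$ the matrices $P_i$ are therefore bounded, and then so are the differences $\alpha_j-\alpha_i$. Adding the same constant to every $\alpha_i$ does not change $J$, so $J$ attains its minimum.

At a minimizer let $w_i(y)=(\partial\Psi/\partial z_i)(\ell(y),y)$. Varying $\alpha_i$, and adding small positive multiples of $vv^*$ to $P_i$, we get
\[
\E w_i(Y)=p_i,\qquad\E[w_i(Y)Y]\succeq p_i(x_i-\varepsilon I).
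\]
Let $\mu_i$ have density $w_i/p_i$ with respect to the distribution of $Y$. It remains to see that $\mu_i\in\CC_r$. If $r=\infty$ this holds because $w_i$ is log-concave. If $r<\infty$, the Lebesgue density of $\mu_i$ is $(\psi(y)-\ell_i(y))^{-q}/p_i$, where $\psi(y)$ is the minimizer for $z=\ell(y)$ and $\psi=\infty$ wherever $V=\infty$. The epigraph of $\psi$ is
\[
\Big\{(y,u):u>\max_j\ell_j(y),\ \Big(\sum_j(u-\ell_j(y))^{-q}\Big)^{-1/q}\geq V(y)\Big\}.
\]
This set is convex, since $(\sum_js_j^{-q})^{-1/q}$ is concave on $(0,\infty)^m$. So $\psi-\ell_i$ is convex.
\end{proof}

Part I of the next proposition is a symmetric form of operator scaling. In Part II a scalar variance bound is applied to a matrix one coordinate at a time, as in \cite{HT}.

\begin{proposition}\label{scaling}
Let $Z$ be a log-concave random element of $\HH_d$.

\noindent I. If $\E(v^*Zv)^2>0$ for all $v\neq0$, then there is a positive definite $R$ with $\E(RZR)^2=I$.

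\noindent II. If $\E Z^2\preceq I$ then $\E\tau(Z^4)\leq81$. If also $\E Z=0$, then $\E\tau(Z^4)\leq9$.
\end{proposition}

\begin{proof}
For $P\succeq0$ let $Q(P)=\E\tr(PZPZ)=\E\tr\big((P^{1/2}ZP^{1/2})^2\big)$. If $Q(P)=0$ then $v^*Zv=0$ almost surely for $v$ in the range of $P$, so $P=0$. By compactness $Q(P)\geq\gamma\tr(P^2)$ for some $\gamma>0$ and all $P\succeq0$. Hence $\frac12Q(P)-\log\det P$ attains its minimum over the positive definite matrices. At a minimizer $\E[ZPZ]=P^{-1}$, and $R=P^{1/2}$ proves I.

For II, suppose first that $\E Z=0$. Write $Z=\sum_ix_iB_i$, with $x$ as in (\ref{letwin}) and $B_i\in\HH_d$, so that $\sum_iB_i^2=\E Z^2\preceq I$. Then $Z^2=\sum_{i,j}x_ix_jM_{ij}$, where $M_{ij}=(B_iB_j+B_jB_i)/2$. Apply (\ref{letwin}) to each coordinate of $Z^2$ in an orthonormal basis of $(\HH_d,\Vert\cdot\Vert_2)$ and add:
\[
\E\Vert Z^2-\E Z^2\Vert_2^2\leq8\sum_{i,j}\Vert M_{ij}\Vert_2^2\leq8\sum_{i,j}\tau(B_i^2B_j^2)\leq8.
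\]
Since $\Vert\E Z^2\Vert_2\leq1$, we get $\E\tau(Z^4)\leq9$. In general $\E Z^2=\E(Z-\E Z)^2+(\E Z)^2$, so both summands are $\preceq I$. The triangle inequality then gives $(\E\Vert Z\Vert_4^4)^{1/4}\leq\sqrt3+1\leq3$.
\end{proof}

\begin{proposition}\label{planar}
For each $\delta\in(0,1/2]$ there is $L=L(\delta)\geq2$ with the following property. Let $W$ be log-concave and $\delta$-balanced, with a density on a space of dimension at least $2$. Let $\xi$ and $\zeta$ be real linear functionals of $W$, with $\E\xi^2=1$.

\noindent I. For every Borel function $f\geq0$,
\[
\E f(\xi)\leq L\int_\R f,\qquad\E[\zeta^2f(\xi)]\leq L\,\E\zeta^2\int_\R f.
\]
II. If $0<u\leq1/L$ and $S=\{-u\leq\xi<0\}$, then $\PP(S)\geq u/L$. If moreover $\E\xi\zeta=0$ and $\E\zeta^2=1$, then
\[
\PP\{\zeta\geq0\mid S\}\geq1/L,\qquad\PP\{|\zeta|\leq h\mid S\}\leq2Lh\quad(h>0).
\]
\end{proposition}

\begin{proof}
Write $\zeta=\alpha\xi+\beta\xi'$, where $\beta\geq0$ and $\xi'$ is a linear functional of $W$ with $\E\xi'^2=1$ and $\E\xi\xi'=0$. Let $g$ be the log-concave density of $(\xi,\xi')$. If $\omega$ is a linear combination of $\xi$ and $\xi'$ with $\E\omega^2=1$ and $\E\omega\geq0$, then Cantelli's inequality gives $\delta\leq\PP\{\omega\leq0\}\leq\operatorname{Var}\omega$. So the covariance of $g$ lies between $\delta I$ and $I$, and its mean has length at most $1$. Therefore
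\begin{equation}
g(x)\leq L_0e^{-|x|/L_0},\qquad L_0=L_0(\delta).\label{upper}
\end{equation}
Part I follows by integrating out the second variable, since $\zeta^2\leq(\xi^2+\xi'^2)\E\zeta^2$.

By (\ref{upper}) there is $\rho=\rho(\delta)>0$ such that every open half-plane whose boundary meets the square $[-\rho,\rho]^2$ has mass at least $\delta/2$. Choose $\gamma=\gamma(\delta)>0$ with $\int\min\{\gamma,L_0e^{-|x|/L_0}\}dx<\delta/2$. Suppose that $g(x_0)<\gamma$ at a point $x_0$ of the square. Then the convex set $\{g\geq\gamma\}$ misses some open half-plane with $x_0$ on its boundary. That half-plane has mass less than $\delta/2$, a contradiction. So $g\geq\gamma$ on the square, and for $u\leq\rho$,
\[
\gamma\rho u\leq\PP(S\cap\{\xi'\geq0\})\leq\PP(S)\leq2L_0^2u,\qquad\PP(S\cap\{|\xi'|\leq h\})\leq2L_0uh.
\]
Under the additional assumptions in II we have $\zeta=\xi'$. So II holds once $L$ is large enough.
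\end{proof}

With $L$ as above, we fix the following numbers, which depend only on $\delta$:
\[
a=\frac1{24L^2},\qquad b=5L^2,\qquad\eta=\frac{a^3}{8b^2},\qquad\theta=\frac{\eta^2}{2b^2}.
\]

\begin{proposition}\label{spread}
Let $W$ be as in Proposition \ref{planar}, and let $Z\in\HH_d$ be a linear function of $W$ with $\E Z^2=I$. Let $\PP'$ be either $\PP$ or $\PP(\,\cdot\mid S)$, where in the second case $\xi$ and $S$ are as in Proposition \ref{planar} and $\E[\xi Z]=0$. Then
\[
\PP'\{N_\eta(Z)\geq2\theta d\}\geq\PP'\{\tau(Z)\geq-4\eta\}-\frac1{2L}.
\]
\end{proposition}

\begin{proof}
Suppose that $M\in\HH_d$ satisfies $\Vert M\Vert_2\geq a$, $\Vert M\Vert_4\leq b$ and $\tau(M)\geq-4\eta$. By H\"older's inequality $\Vert M\Vert_1\geq\Vert M\Vert_2^3/\Vert M\Vert_4^2\geq8\eta$. The positive part $M_+$ therefore satisfies
\[
2\eta\leq\frac{\Vert M\Vert_1+\tau(M)}2=\tau(M_+)\leq\eta+b\sqrt{N_\eta(M)/d},
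\]
and so $N_\eta(M)\geq2\theta d$. It is thus enough to show that $\{\Vert Z\Vert_2<a\}$ and $\{\Vert Z\Vert_4>b\}$ each have $\PP'$-probability at most $1/(4L)$.

Let $z_j$ be the coordinates of $Z$ in an orthonormal basis, omitting any that vanish identically. Put $w_j=\E z_j^2$, so that $\sum_jw_j=1$. By Proposition \ref{planar}, $\PP'\{z_j^2\leq4a^2w_j\}\leq4La$. If $\Vert Z\Vert_2<a$, then the indices with $z_j^2\leq4a^2w_j$ have total weight at least $3/4$. Markov's inequality gives
\[
\PP'\{\Vert Z\Vert_2<a\}\leq\tfrac43\cdot4La\leq\frac1{4L}.
\]

Under $\PP'$ the matrix $Z$ is log-concave, because $S$ is a convex condition on $W$. Also $\E'Z^2\preceq L^2I$. In the conditional case this follows by applying Proposition \ref{planar} to the real coordinates of $Zv$, which gives $\E[|Zv|^21_S]\leq Lu|v|^2$, and dividing by $\PP(S)\geq u/L$. By Proposition \ref{scaling},
\[
\PP'\{\Vert Z\Vert_4>b\}\leq81L^4/b^4\leq\frac1{4L}.
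\]
\end{proof}

\begin{proposition}\label{grunbaum}
For each $\delta\in(0,1/2]$ there is $c_\delta\in(0,1)$ such that for all $d$, every log-concave $\delta$-balanced $W$ with a density on $\HH_d$ satisfies
\[
\PP\{N_0(W)\geq c_\delta d\}\geq\delta.
\]
\end{proposition}

\begin{proof}
Set $\varepsilon=\eta/(8L^4)$, $c_\delta=\varepsilon^2\theta/2$ and $G=\{N_0(W)\geq c_\delta d\}$. If $\theta d\leq1$ then $G$ contains $\{W_{11}\geq0\}$ and we are done. Assume that $\theta d>1$.

Let $\mathcal{T}$ be the set of all $d\times m$ matrices of rank $m$, for $\theta d\leq m\leq d$. Note that $m\geq2$. For $T\in\mathcal{T}$ write
\[
T^*WT=\xi_TI+D_T,\qquad\xi_T=\tau(T^*WT),\qquad s(T)=\left(\frac{\E\Vert D_T\Vert_2^2}{\E\xi_T^2}\right)^{1/2}.
\]
Since $W$ has a density, $0<s(T)<\infty$. Multiplying $T$ by a positive number does not change $s(T)$. Let $\sigma=\inf_{T\in\mathcal{T}}s(T)$.

\smallskip

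\noindent\textit{Step 1: the loss inside a half-space.} We claim that for every $T\in\mathcal{T}$,
\begin{equation}
\PP(G\cap\{\xi_T\geq0\})\geq\delta-2L\varepsilon s(T).\label{loss}
\end{equation}
Normalize $T$ so that $\E\xi_T^2=1$, and drop $T$ from the notation. Suppose that $\xi>\varepsilon\Vert D\Vert_2$. By the Cauchy--Schwarz inequality, $M=\xi I+D$ satisfies
\[
\frac{N_0(M)}m\geq\frac{\tau(M)^2}{\tau(M^2)}=\frac{\xi^2}{\xi^2+\Vert D\Vert_2^2}\geq\frac{\varepsilon^2}2,
\]
so $G$ occurs, by (\ref{inertia}). Applying Proposition \ref{planar}.I to the coordinates of $D$,
\begin{eqnarray*}
\PP\{0\leq\xi\leq\varepsilon\Vert D\Vert_2\}&\leq&\PP\{0\leq\xi\leq\varepsilon s\}+\varepsilon^2\,\E\big[\Vert D\Vert_2^2\,\xi^{-2}1_{\{\xi>\varepsilon s\}}\big]\\
&\leq&L\varepsilon s+\varepsilon^2Ls^2\int_{\varepsilon s}^\infty\frac{dx}{x^2}\ =\ 2L\varepsilon s.
\end{eqnarray*}
Since $\PP\{\xi\geq0\}\geq\delta$, this proves (\ref{loss}). It also settles the case $\sigma=0$.

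\smallskip

\noindent\textit{Step 2: the case $\sigma\geq1/\eta$.} By Proposition \ref{scaling} there is a positive definite $R$ such that $Z=RWR$ satisfies $\E Z^2=I$. Since $R\in\mathcal{T}$ and $\E\Vert D_R\Vert_2^2\leq1$, we have $\E[\tau(Z)^2]\leq\sigma^{-2}\leq\eta^2$. So $\PP\{\tau(Z)\geq-4\eta\}\geq15/16$, and Proposition \ref{spread} gives $\PP(G)\geq15/16-1/4>\delta$.

\smallskip

\noindent\textit{Step 3: rescaling in the remaining case.} Let $0<\sigma<1/\eta$. Choose $T\in\mathcal{T}$ with $s(T)\leq2\sigma$, normalized so that $\xi=\xi_T$ has $\E\xi^2=1$. Let $Z_0=W-\xi\,\E[\xi W]$. For $v\neq0$ we have
\[
v^*Z_0v=\tr\big((vv^*-\alpha TT^*)W\big)
\]
for some real $\alpha$. The matrix $vv^*-\alpha TT^*$ is non-zero, because $TT^*$ has rank at least $2$. So Proposition \ref{scaling}.I applies to $Z_0$, and yields a positive definite $R$ with
\[
RWR=\xi A+Z,\qquad\E Z^2=I,\qquad\E[\xi Z]=0.
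\]
Here $Z=RZ_0R$, and $A=R\,\E[\xi W]R$ is not random. We claim that
\begin{equation}
N_{2/\sigma}(A)<\theta d.\label{few}
\end{equation}
Suppose not. Let $U$ be the matrix with columns $\lambda_j(A)^{-1/2}v_j$, $j\leq N_{2/\sigma}(A)$, where the $v_j$ are corresponding orthonormal eigenvectors of $A$. Then $U^*AU=I$, and both $U^*U$ and $UU^*$ are $\preceq(\sigma/2)I$. The matrix $T'=RU$ belongs to $\mathcal{T}$, and
\[
T'^*WT'=\xi I+U^*ZU,\qquad\E(U^*ZU)^2\preceq\frac\sigma2\,U^*(\E Z^2)U\preceq\frac{\sigma^2}4I.
\]
Hence $\E\Vert D_{T'}\Vert_2^2\leq\sigma^2/4$, while $\E\xi_{T'}^2\geq1$ because $\E[\xi Z]=0$. This gives $s(T')\leq\sigma/2$, contrary to the definition of $\sigma$.

\smallskip

\noindent\textit{Step 4: the gain outside the half-space.} Let $u=\eta\sigma/L<1/L$ and $S=\{-u\leq\xi<0\}$. The functional $\tau(Z)$ is orthogonal to $\xi$, so $\PP\{\tau(Z)\geq0\mid S\}\geq1/L$ by Proposition \ref{planar}.II (trivially so if $\tau(Z)$ vanishes identically). By Proposition \ref{spread},
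\[
\PP\big(S\cap\{N_\eta(Z)\geq2\theta d\}\big)\geq\frac uL\cdot\frac1{2L}=\frac{\eta\sigma}{2L^3}.
\]
On this event $v^*Zv\geq\eta|v|^2$ on a subspace of dimension at least $2\theta d$. By (\ref{few}), we also have
\[
\xi\,v^*Av\geq-\frac{2u}\sigma|v|^2\geq-\eta|v|^2
\]
on a subspace of codimension less than $\theta d$. The form $v^*RWRv$ is non-negative on the intersection, so $N_0(W)\geq\theta d$ and $G$ occurs. Since $S$ is disjoint from $\{\xi\geq0\}$, we may add this probability to (\ref{loss}):
\[
\PP(G)\geq\delta-4L\varepsilon\sigma+\frac{\eta\sigma}{2L^3}=\delta.
\]
\end{proof}

For expectations a shorter argument gives an explicit constant. The scalar fourth moment bound in its proof is due to He, Luo, Nie and Zhang \cite{HLNZ}. The minimization at the end is a vector form of \cite[Proposition 1]{Fr}.

\begin{proposition}\label{mean}
Let $W$ be log-concave with a density on $\HH_d$. If $\E W=0$, then $\E N_0(W)\geq d/\kappa$. If $W$ is $\delta$-balanced, then $\E N_0(W)\geq\delta d/\kappa$.
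\end{proposition}

\begin{proof}
Let $\E W=0$. By Proposition \ref{scaling} and (\ref{inertia}) we may assume that $\E W^2=I$. An eigenvalue $\lambda$ of $W$, chosen uniformly at random, then has $\E\lambda=0$, $\E\lambda^2=1$ and $\E\lambda^4\leq9$. The polynomial
\[
p(x)=x(x+1)^2(2-x)=2x+3x^2-x^4
\]
is non-positive for $x\leq0$. Its maximum is $\kappa/4$, attained at $(1+\sqrt3)/2$. So
\[
\frac\kappa4\,\PP\{\lambda\geq0\}\geq\E p(\lambda/\sqrt6)\geq\frac12-\frac9{36}=\frac14,
\]
which is the first assertion.

Now let $W$ be $\delta$-balanced with $\delta>0$. Then $\E\max\{0,\ell(W)\}>0$ for every linear $\ell\neq0$, so $\E\max\{0,1+\ell(W)\}$ attains its minimum over all linear $\ell$. Differentiating at a minimizer gives $\E[W1_H]=0$, where $H=\{\ell(W)>-1\}$. We have $\PP(H)\geq\delta$, and the first assertion applies to $W$ conditioned on $H$.
\end{proof}

\begin{theorem}\label{main}
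For each $r\in(1,\infty]$ there is $c(r)\in(0,1)$ such that the following holds for every $d$. Let $X$ and $Y$ be integrable random elements of $\HH_d$ with $X\prec Y$ and $Y\in\CC_r$. Then for all $t\in\R$ and $1\leq k\leq d$,
\[
\PP\{\lambda_k(X)\geq t\}\leq C(r)\,\PP\{\lambda_{\lceil c(r)k\rceil}(Y)\geq t\}
\]
and
\[
\E N_t(X)\leq K(r)\,\E N_t(Y),
\]
where $C(r)$ and $K(r)$ are given by (\ref{kemperman}) and (\ref{K}).
\end{theorem}

\begin{proof}
Let $\delta=1/C(r)$ and $c=c(r)=c_\delta$. The first inequality reads $\PP\{N_t(X)\geq k\}\leq C(r)\PP\{N_t(Y)\geq ck\}$.

We first show that every $Y\in\CC_r$ with a density on $\HH_d$ satisfies
\begin{equation}
\PP\{N_t(Y)\geq cN_t(\E Y)\}\geq\frac1{C(r)},\qquad\E N_t(Y)\geq\frac{N_t(\E Y)}{K(r)}.\label{constant}
\end{equation}
Let $m=N_t(\E Y)$, which we may assume is positive. Let the columns of $U$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $\E Y$, and put $Y'=U^*(Y-\E Y)U$. Then $Y'\in\CC_r$ is centered, has a density on $\HH_m$, and is $\delta$-balanced. Since $U^*YU\succeq tI+Y'$, we have $N_t(Y)\geq N_0(Y')$. If $r=\infty$, Propositions \ref{grunbaum} and \ref{mean} give (\ref{constant}).

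If $r<\infty$ we use the familiar lifting to a cone (compare \cite{Ba}). Write the density of $Y'$ as $V^{-q}$, with $q=m^2+r$. Given $Y'$, let $\rho>0$ have the gamma distribution with shape $q$ and rate $V(Y')$. The pair $(\rho Y',\rho)$ has density
\[
s^{r-1}e^{-sV(w/s)}/\Gamma(q),\qquad w\in\HH_m,\ s>0.
\]
This is log-concave, since $r>1$ and $sV(w/s)$ is convex. So $W=\rho Y'$ is log-concave and has a density. It is $\delta$-balanced, and $N_0(W)=N_0(Y')$. Propositions \ref{grunbaum} and \ref{mean} again give (\ref{constant}).

Next let $X\prec Y$, still assuming that $Y$ has a density. Conditioning on an increasing sequence of finite $\sigma$-fields gives finitely valued $X_j$ that converge to $X$ almost surely. By Jensen's inequality $X_j\prec Y$. Fix $\varepsilon>0$ and apply Proposition \ref{decomposition} to $X_j$. The mean $b_i$ of $\mu_i$ satisfies $N_{t-2\varepsilon}(b_i)\geq N_{t-\varepsilon}(x_i)$. Apply (\ref{constant}) to each $\mu_i$ at the threshold $t-2\varepsilon$, and sum with weights $p_i$:
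\begin{eqnarray*}
\PP\{N_{t-\varepsilon}(X_j)\geq k\}&\leq&C(r)\,\PP\{N_{t-2\varepsilon}(Y)\geq ck\},\\
\E N_{t-\varepsilon}(X_j)&\leq&K(r)\,\E N_{t-2\varepsilon}(Y).
\end{eqnarray*}
Almost surely $N_t(X)\leq\liminf_jN_{t-\varepsilon}(X_j)$, and $N_{t-2\varepsilon}(Y)=N_t(Y)$ for all sufficiently small $\varepsilon$. Both conclusions follow by letting $j\rightarrow\infty$, using Fatou's lemma, and then letting $\varepsilon\rightarrow0$.

Finally, suppose that the affine hull of the support of $Y$ is a proper affine subspace of $\HH_d$. Let $F$ be the orthogonal complement of its direction, and let $B\in F$ be independent of $Y$. If $r=\infty$, take $B$ standard Gaussian and $Y_\varepsilon=Y+\varepsilon B$. If $r<\infty$, take $B$ with density proportional to $(1+\Vert x\Vert_2)^{-(d^2+r)}$ and $Y_\varepsilon=Y+\varepsilon V(Y)B$. Here $V$ is the convex function in the density of $Y$, or $V=1$ for a point mass. The density of $Y_\varepsilon$ at $y+x$, $x\in F$, is then proportional to $(V(y)+\Vert x\Vert_2/\varepsilon)^{-(d^2+r)}$. In both cases $Y_\varepsilon\in\CC_r$ has a density on $\HH_d$, and $X\prec Y_\varepsilon$ because $\E(Y_\varepsilon\mid Y)=Y$. Since $\limsup_{\varepsilon\rightarrow0}N_t(Y_\varepsilon)\leq N_t(Y)$, the inequalities for $Y_\varepsilon$ pass to $Y$ by the reverse Fatou lemma.
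\end{proof}

\begin{proposition}\label{sharpness}
\noindent I. For every $r$, $d$, $k$ and every choice of $c(r)\in(0,1]$, there are $X\prec Y\in\CC_r$ and $t$ for which both sides of (\ref{tails}) equal $1$.

\noindent II. There is a centered $Y\in\HH_6$, uniformly distributed on a compact convex set, such that $X=0\prec Y$ and
\[
\E N_0(X)>2.8\,\E N_0(Y),\qquad\PP\{\lambda_3(Y)\geq0\}<0.07,\qquad\PP\{\lambda_6(Y)\geq0\}=0.
\]
Thus for $r=\infty$, (\ref{counts}) fails with the factor $e$, and (\ref{tails}) fails if $c(\infty)>1/3$. With $c(r)=1$, no finite factor makes (\ref{tails}) true.

\noindent III. For every $d$ there is a centered $Y\in\HH_d$, all of whose linear functionals are log-concave, with $N_0(Y)\leq1$ almost surely. Here $X=0\prec Y$ and $N_0(X)=d$.
\end{proposition}

\begin{proof}
For I, let $\xi$ be standard exponential if $r=\infty$, and otherwise let $\PP\{\xi\geq x\}=x^{-r}$ for $x\geq1$. Then $\PP\{\xi\geq\E\xi\}=1/C(r)$. Take $Y=\xi I$, $t=\E\xi$ and $X=tI$.

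For II, let $Y$ be uniform on the set of $3\times3$ quaternionic Hermitian matrices with trace zero and all eigenvalues at least $-1$. Its distribution is invariant under conjugation by signed permutation matrices, so $\E Y=0$. The standard complex representation makes $Y$ an element of $\HH_6$, in which each of the eigenvalues $y_1\geq y_2\geq y_3$ appears twice. By Weyl's integration formula \cite[Section 4.1]{AGZ}, their density on $\{y_1+y_2+y_3=0,\ y_3\geq-1\}$ is proportional to $\prod_{i<j}(y_i-y_j)^4$. Substitute
\[
(y_1,y_2,y_3)=h\Big(\frac{1+3x}2,\frac{1-3x}2,-1\Big),\qquad0<h\leq1,\quad0\leq x\leq1.
\]
The Jacobian is proportional to $h$, and $\prod_{i<j}(y_i-y_j)$ is proportional to $h^3x(1-x^2)$. Using $(1-x^2)^4\leq1-4x^2+6x^4$,
\[
\PP\{y_2\geq0\}=\frac{\int_0^{1/3}x^4(1-x^2)^4dx}{\int_0^1x^4(1-x^2)^4dx}
\leq\frac{15015}{128}\cdot\frac1{243}\Big(\frac15-\frac4{63}+\frac2{243}\Big)<0.07.
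\]
Almost surely $y_1>0>y_3$. So $\E N_0(Y)<2.14$, whereas $N_0(X)=6>2.8\times2.14$.

For III, let $Y=gg^*-I$, where $g$ is a standard complex Gaussian vector. By unitary invariance, $\tr(MY)$ has the distribution of $\sum_j\lambda_j(M)(\xi_j-1)$ with independent standard exponentials $\xi_j$, and this is log-concave. On the other hand, $d-1$ eigenvalues of $Y$ equal $-1$.
\end{proof}

We end with a maximal inequality. It requires no symmetry or independence of the increments, and only the last term is subject to a regularity assumption.

\begin{proposition}
Let $M_1,\dots,M_n$ be a martingale in $\HH_d$ with $M_n\in\CC_r$. Then for all $t\in\R$ and $1\leq k\leq d$,
\[
\PP\Big\{\max_j\lambda_k(M_j)\geq t\Big\}\leq C(r)\,\PP\{\lambda_{\lceil c(r)k\rceil}(M_n)\geq t\}
\]
and
\[
\E\max_jN_t(M_j)\leq\frac{C(r)}{c(r)}\,\E N_t(M_n).
\]
\end{proposition}

\begin{proof}
Stop at the first $j$ with $\lambda_k(M_j)\geq t$, or at $n$ if there is none, and let $X$ be the stopped value. By optional stopping and Jensen's inequality $X\prec M_n$, so Theorem \ref{main} gives the first inequality. The second follows by summing over $k$, since $\sum_{k\geq1}\PP\{N_t(M_n)\geq c(r)k\}\leq\E N_t(M_n)/c(r)$.
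\end{proof}

\end{document}
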